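# Batch Learning of Hidden Parameter Markov Decision Processes from Unlabeled, Confounded Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study batch learning of contextual Markov decision processes in which the context is seen by the expert who generates the data but never by the learner. Earlier offline guarantees rely on separated contexts, mixing, recurrence or proxy variables. We show that none of these is needed. With $K$ hidden contexts, horizon $L$, concentrability $C$ and value span $B$, a model-based learner given polynomially many trajectories comes within $\tilde O(B(KC)^{3/2}\sqrt L)$ of the optimal policy that sees the context. The order $\sqrt L$ cannot be improved even when the model is known, and it is attained although the model may be unidentifiable. An imitation learner achieves the same order against a deterministic expert. Finally, if the data cover only greedy policies, the optimal error becomes $\tilde\Theta(C^{1/4}L^{3/4})$ for fixed $K$ and $B$, whereas labeled data would still give $\sqrt L$. The main tool is an off-policy bound on level crossings that loses only logarithmic factors in the horizon.

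## 1 Introduction

Patients whose records look alike can respond differently to the same treatment. A clinician often knows which kind of patient she is treating and acts accordingly, but this knowledge is not written down. A learner who receives such records, and then a new patient, faces three obstacles. The records are unlabeled. Their actions are confounded by the missing label. And the new patient's type must be discovered during a single course of treatment.

This is the setting of Hidden Parameter MDPs (HiP-MDPs; Doshi-Velez and Konidaris, 2016). Nair and Doshi-Velez (2020) compared imitation with model-based batch learning when the context is observed. They found that the model-based approach is governed by the concentrability of the data, and they left open the hidden case that motivated their work. We ask whether concentrability still suffices when the context is hidden, with no assumption that allows the contexts to be recovered.

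It does, provided that mistakes can be recovered from, which we express by a bound $B$ on the span of the value function. The table gives the total error over $L$ steps with polynomially many trajectories. The lower bounds use $K=2$ and $B=1$.

| Data | Benchmark | Upper bound | Lower bound |
|---|---|---|---|
| Deterministic expert covering all states | The expert | $\tilde O(BK^2\sqrt L)$ | $\Omega(\sqrt L)$ |
| Coverage of all policies | Optimal policy given the context | $\tilde O(B(KC)^{3/2}\sqrt L)$ | $\Omega(\sqrt L)$ |
| Coverage of greedy policies | Optimal policy given the context | $\tilde O(BKC^{1/4}L^{3/4})$ | $\tilde\Omega(C^{1/4}L^{3/4})$ |

The second row is our main result. Its difficulty is that a model fitted to unlabeled data can be a patchwork, in which one fitted context describes different true contexts in different regions. Trajectories in the batch rarely move between patches, but a new policy might do so often. In the third row it can, about $\sqrt L$ times. We prove that under full concentrability every policy does so only $\mathrm{poly}(K,C,\log L)$ times in expectation. The learner can then track the changes as it acts.

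## 2 Related Work

Several works recover hidden contexts before using them. Brunskill and Li (2013) cluster tasks whose dynamics are well separated. Closest to our setting, Kausik et al. (2022) evaluate policies from confounded trajectories with a fixed hidden context. They cluster the trajectories, assuming stationary tabular dynamics, mixing and separation. Lu et al. (2022) use proxy variables instead. We make none of these assumptions, although we require the data to cover more than one policy. Kwon et al. (2021, 2024) study online learning of general latent MDPs, where the sample complexity is exponential in $K$. This does not conflict with our results, which assume coverage and bounded span and allow an additive error of order $\sqrt L$.

On the imitation side, Ortega et al. (2021) and Swamy et al. (2022) explain why cloning an expert who sees a hidden context fails: the clone treats its own actions as evidence. Their remedies require interaction. Vuorio et al. (2024) identify the correct imitator offline, given infinitely many infinitely long demonstrations that each visit every state-action pair infinitely often. Our bound holds for finite samples and needs no recurrence.

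When the $K$ models are known and communicating, Chen et al. (2022) prove that the error is of order $\sqrt L$. We reach this order with models learned from confounded data. Our deployment policies borrow the testing of promised rewards from Azar et al. (2013), and retesting at several time scales from Auer et al. (2019) and Wei and Luo (2021).

Jia et al. (2025) showed that concentrability of a Markov behavior policy controls second moments of additive functionals of a trajectory, with a loss of $L^3$. Our Lemma 5.2 is in the same spirit, but concerns crossings and loses only logarithms. We also use three classical tools: last-exit decompositions, Snell envelopes, and forward-backward martingale decompositions (Lyons and Zheng, 1988; Naor et al., 2006). Our hard family builds on the circular MDP of Liu et al. (2018).

## 3 Notation and Background

**HiP-MDPs.** The action set $A$ is finite and the state space $S$ is countable. Neither size enters our bounds. The time step is part of the state, so $S$ is a disjoint union of layers $S_0,\dots,S_L$, with $L\ge2$. The reward $R:S\times A\to[0,1]$ is known, and $r_l=R(s_l,a_l)$. Each episode begins with a draw of $\theta\in[K]$ from an unknown distribution. The context $\theta$ determines the initial distribution and the transition kernel $T_\theta$.

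Policies may be randomized and history-dependent. We write $P^\pi_\theta$ for the law of a trajectory, and $d^\pi_\theta(s)$ and $d^\pi_\theta(s,a)$ for visitation probabilities. We drop $\theta$ when it is fixed.

**Setting.** The learner receives $m$ independent trajectories. Each has its own context $\theta$ and follows an unknown Markov behavior policy $\mu_\theta:S\to\Delta(A)$. The contexts are not recorded. We write $P^\mu_\theta$ and $d^\mu_\theta$ for the corresponding laws.

**Goal.** The learner returns a policy $\hat\pi$, which is run for one episode in a fresh context that it does not see. Let $v_{\hat\pi}$ be its expected total reward, including the draw of $\theta$. We compare it with two benchmarks that do see $\theta$: the value $v_\mu$ of the behavior policy, and
$$v^*=\mathbb E_\theta\max_\pi \mathbb E^\pi_\theta\sum_{l<L}r_l .$$

**Definition 3.1.** A function $V$ on $S$ has *span at most $B$* if $|V(s)-V(s')|\le B$ whenever $s$ and $s'$ lie in the same layer.

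Some condition of this kind is necessary. If the first action is irreversible and the right choice depends on $\theta$, then every learner loses $\Omega(L)$. We take $B,C\ge1$ and assume that $K$, $B$ and $C$ are known.

## 4 Sample Complexity Bounds for Imitation

We begin with a deterministic expert. The learner has a class of policies but no class of models.

**Assumption 4.1.**

- (a) Each $\mu_\theta$ is deterministic, and $(\mu_1,\dots,\mu_K)$ belongs to a known finite class $\Pi$ of $K$-tuples of maps $S\to A$.
- (b) The value function of $\mu_\theta$ in context $\theta$ has span at most $B$.
- (c) $d^\pi_\theta(s)\le C\,d^\mu_\theta(s)$ for all $\theta,\pi,s$.

Part (c) concerns states only, so no non-expert action need appear in the batch.

### 4.1 Imitation Upper Bound

The learner finds $K$ policies that together reproduce the demonstrations. On a new patient it tries them at random, abandoning a policy when its reward falls behind that of a recorded patient.

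**Theorem 4.1.** *Under Assumption 4.1, there is a learner for which, with probability at least $1-\delta$,*
$$v_\mu-v_{\hat\pi}=O\!\left(BK^2\sqrt L\,\log^{3/2}\frac{8mL}{\delta}+\frac Lm\Big(C\log\frac{3|\Pi|}\delta+K\log\frac{3K}\delta\Big)\right).$$

The proof is in Appendix A.2. A failed trial leaves the learner in a state reached at a random time, and the next lemma controls such states.

**Lemma 4.2.** *Under Assumption 4.1(c), $P^\pi_\theta(\text{visit }U)\le C\,P^\mu_\theta(\text{visit }U)$ for every policy $\pi$ and set $U\subseteq S$.*

*Proof.* For $s\in U$, let $\rho(s)$ be the probability that the expert, started at $s$, never visits $U$ again. Set $\rho=0$ outside $U$. A path that visits $U$ has exactly one last visit. So the expert collects expected total $\rho$ equal to $1$ from any $s\in U$, and equal to $P^\mu(\text{visit }U)$ from the initial distribution. The policy that follows $\pi$ until it reaches $U$, and the expert afterwards, collects $P^\pi(\text{visit }U)$. Apply (c) to this policy. ∎

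### 4.2 Imitation Lower Bound

The order $\sqrt L$ is unavoidable, by the standard two-armed bandit argument given in Appendix A.3.

**Theorem 4.3.** *There is a HiP-MDP with $K=2$ in which every policy that does not see $\theta$ has $v^*-v_\pi\ge\sqrt{L-1}/32$. With an optimal expert it satisfies Assumption 4.1. With uniform behavior it satisfies Assumptions 5.1 and 5.2 below. In both cases $B=1$, $C=3$ and the class has one element.*

## 5 Model-based Approach

We now compete with $v^*$, and allow the behavior policy to be stochastic and far from optimal. Let $\texttt{PLAN}(T)$ be a fixed optimal deterministic Markov policy for the kernel $T$.

**Assumption 5.1 (Realizability and span).** The tuple $(T_1,\dots,T_K)$ belongs to a known finite class $\mathcal H$ of $K$-tuples of kernels. The optimal value function of each $T_\theta$ has span at most $B$.

**Assumption 5.2 (Concentrability).** $d^\pi_\theta(s,a)\le C\,d^\mu_\theta(s,a)$ for all $\theta,\pi,s,a$.

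This is the trajectory form of the condition used by Chen and Jiang (2019) and Nair and Doshi-Velez (2020). We also consider a weaker condition, in the spirit of Xie and Jiang (2020). Call a policy *greedy* if, in every state $s$, it only takes actions of the form $\texttt{PLAN}(T)(s)$ with $T$ occurring in $\mathcal H$.

**Assumption 5.3 (Greedy concentrability).** The inequality of Assumption 5.2 holds for all greedy $\pi$.

### 5.1 Impossibility of Recovering the Model

These assumptions do not identify the kernels. Let $\theta$ be a uniform sign, and let the state contain a uniform covariate $z$ that never changes. Suppose that the better of two treatments $\pm1$ is $\theta\sigma_z$, where the signs $\sigma_z$ are unknown. Uniform behavior has constant concentrability. Yet $\theta\sigma_z$ is a uniform sign in every trajectory, so the law of the batch does not depend on $\sigma$.

Any fitted context is therefore liable to be a patchwork of the two true ones. This is harmless when $z$ is fixed, but it becomes costly when the learner can move $z$.

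### 5.2 Hardness under Greedy Concentrability

Place $z$ on a cycle. Let the behavior policy move it by a random walk, while every good policy moves it forward at each step. Both visit the cycle uniformly, so coverage is good. However, a recorded trajectory travels about $\sqrt L$ steps and the learner travels $L$. The learner must therefore solve about $\sqrt L$ unrelated bandit problems, at a cost of about $L^{1/4}$ each.

**Theorem 5.1.** *Let $C\ge256$ and $\log(4m)\le L/C$. There is a class with $K=2$, $B=1$ and $|\mathcal H|=2^L$, all of whose members satisfy Assumptions 5.1 and 5.3, with the following property. For every learner given $m$ trajectories, some member has*
$$\mathbb E[v^*-v_{\hat\pi}]=\Omega\!\left(\frac{C^{1/4}L^{3/4}}{\log^{1/4}(4m)}\right).$$

The proof is in Appendix A.3. The behavior policy there does not depend on $\theta$, so the loss is due to the missing labels alone.

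### 5.3 Model-based Upper Bound

#### 5.3.1 Changing Measure for Crossings

The cycle violates Assumption 5.2, because a policy that can outrun the random walk can also gather its mass at a few positions. The next lemma shows that this is a general phenomenon. Under full concentrability, no policy can move a function much farther than the behavior policy does.

A *window* is an interval of times $I=[t,t']$ with $t<t'$. We write $\operatorname{osc}_If=\max_{l\in I}f(s_l)-\min_{l\in I}f(s_l)$.

**Lemma 5.2 (Off-policy crossings).** *Fix $\theta$ and suppose Assumption 5.2 holds. For every $f:S\to\mathbb R$, window $I$, level $x$, gap $\gamma>0$, integer $n\ge1$ and policy $\pi$,*
$$P^\pi\big(\exists\, l<l'\text{ in }I:\ f(s_l)\ge x+\gamma,\ f(s_{l'})\le x\big)\ \le\ 2C\,P^\mu\Big(\operatorname{osc}_If>\frac{\gamma}{2Cn^2}\Big)+2^{1-n}.$$

The bound does not involve the length of the window. We apply it with $f(s)$ equal to the probability that a given fitted context best explains a behavior trajectory passing through $s$. This function has bounded expected quadratic variation under $\mu$, so the lemma bounds the number of patch changes under every policy.

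#### 5.3.2 The Learner

The learner fits a tuple in $\mathcal H$ by maximizing the likelihood of the transitions. It ignores the probabilities of the actions, so it needs no model of the behavior policy.

At deployment it follows the plans of the fitted contexts that promise the most reward. It suspends those that fail to deliver, and reinstates them at several time scales. Appendix A.4 gives the algorithm and its analysis.

**Theorem 5.3 (Main theorem).** *Let $\Lambda=4\log(3KL)$. Under Assumptions 5.1 and 5.2, there is a learner for which, with probability at least $1-\delta$,*
$$v^*-v_{\hat\pi}=O\!\left(B(KC)^{3/2}\Lambda^4\sqrt L+BK\Lambda^{3/2}L\sqrt{\frac{C\log(2|\mathcal H|/\delta)}m}\right).$$
*Under Assumptions 5.1 and 5.3, the same holds with the first term replaced by $BK\Lambda^2C^{1/4}L^{3/4}$.*

**Corollary 5.4.** *Under Assumptions 5.1 and 5.2, the error per step is at most $\epsilon$ with probability at least $1-\delta$ once, up to factors polylogarithmic in $KL$,*
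$$L\gtrsim \frac{B^2K^3C^3}{\epsilon^2}\qquad\text{and}\qquad m\gtrsim\frac{B^2K^2C\log(2|\mathcal H|/\delta)}{\epsilon^2}.$$

If the batch is labeled, the same proof gives a first term $\tilde O(BK^{3/2}\sqrt{CL})$ under Assumption 5.3 (Remark A.7). So labels change the exponent of $L$ under greedy concentrability, and they do not change it under full concentrability.

## 6 Discussion

We have determined the horizon dependence of batch learning in HiP-MDPs, up to logarithms, under three kinds of coverage. In none of them is it necessary to recover the contexts.

The results also extend the comparison between imitation and planning to the hidden setting. An imitator that has found the right policy moves as the expert does, so what it has learned about the patient stays valid. A planner may follow paths that no recorded patient followed. Full concentrability limits the resulting damage, while greedy concentrability allows it to reach $L^{3/4}$.

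Several questions remain. We do not know the optimal powers of $K$ and $C$ in the first bound of Theorem 5.3, or the optimal dependence on $m$. The polynomial dependence on $K$ prevents a direct extension to continuous parameters. Our proofs also use that the behavior policy is Markov given the context.

## 7 Broader Impact

Unrecorded patient characteristics are a central objection to learning treatment policies from health records. Our results describe conditions under which a fixed characteristic of this kind can be handled without identifying it. The conditions are substantial, and coverage within each hidden context cannot in general be checked from the records. The policies also experiment on the new patient, so the guarantees do not apply when a single mistake can do irreversible harm.

## A Proofs

### A.1 Two Elementary Facts

**Telescoping.** Let $V$ vanish on $S_L$ and have span at most $B$, and let $T$ be a kernel. Define
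$$g(l)=\inf_{S_l}V-\inf_{S_{l+1}}V,\qquad \xi_l=V(s_{l+1})-\mathbb E_{s'\sim T(s_l,a_l)}V(s').$$
Sums below run over $l\in[t,t')$. If $V(s_l)=r_l+\mathbb E_{T(s_l,a_l)}V$ at each of these steps, then $r_l=V(s_l)-V(s_{l+1})+\xi_l$, so
$$\Big|\sum r_l-\sum g(l)-\sum\xi_l\Big|\le B.\tag{1}$$
If $V$ is the optimal value function of $T$, then $r_l\le V(s_l)-V(s_{l+1})+\xi_l$ for any action. Along any path, therefore,
$$\sum r_l\le\sum g(l)+\sum\xi_l+B.\tag{2}$$
In this case, since rewards lie in $[0,1]$, we also have
$$g\ge0,\qquad \sum g(l)\le t'-t+B.\tag{3}$$

**Schedules.** Suppose that each of finitely many *arms* has a known *promise* at each time. The *score* of a sequence of arms on an interval is the sum of its promises, minus a penalty $c$ for each change of arm.

**Lemma A.1.** *If $\alpha$ maximizes the score on $[t,L)$, then on every initial interval $[t,t')$ its score is at least that of any sequence $\beta$, minus $c$.*

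*Proof.* Follow $\beta$ on $[t,t')$ and $\alpha$ afterwards. The junction costs at most $c$, and the resulting score is at most that of $\alpha$. ∎

### A.2 Imitation Upper Bound

Put $\lambda=\log(8mL/\delta)$, $b=2B\sqrt{L\lambda}$, $n=\lceil8K\log L\rceil$ and $c=n(7b+1)$.

**Policies.** Choose $(\pi_1,\dots,\pi_K)\in\Pi$ such that each demonstration agrees entirely with some $\pi_k$. Let $\eta_\theta$ be the probability that a fresh demonstration in context $\theta$ agrees with none. A union bound over $\Pi$ gives $\mathbb E_\theta\eta_\theta\le\log(3|\Pi|/\delta)/m$ with probability at least $1-\delta/3$.

**Reward curves.** Define $g$ from the expert's value function in context $\theta$, and let $G_\theta(t)=\sum_{l<t}g(l)$. By (1) and the maximal Azuma–Hoeffding inequality, an expert started in any state at time $t$ satisfies
$$\Big|\sum_{t\le l<t'}r_l-\big(G_\theta(t')-G_\theta(t)\big)\Big|\le b\quad\text{for all }t'\tag{4}$$
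with probability at least $1-2e^{-\lambda}\ge3/4$. In particular, with probability at least $1-\delta/3$, every demonstration's cumulative reward curve is uniformly within $b$ of its own $G_\theta$.

Keep a maximal set of demonstration curves that are pairwise more than $2b$ apart in the supremum norm. At most $K$ are kept, and every context present in the batch has a kept curve within $3b$ of $G_\theta$. With probability at least $1-\delta/3$, the contexts absent from the batch have total probability at most $K\log(3K/\delta)/m$. Assume that all three events hold.

**Deployment.** The arms are the kept curves, their promises are their increments, and the penalty is $c$. Follow an optimal schedule, and call each maximal interval with a constant curve $G$ a *stint*.

A stint consists of *trials*. A trial beginning at time $t$ draws $k$ uniformly and follows $\pi_k$. It *fails* at the first $t'$ at which its reward is below $G(t')-G(t)-7b$, and a new trial then begins. After $n$ failures in one stint, discard $G$ and recompute the schedule. If no curve remains, act arbitrarily.

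**Analysis.** Fix a context $\theta$ present in the batch, and a kept curve $G^*$ within $3b$ of $G_\theta$. A trial falls short of its promise by at most $7b+1$, so a stint falls short by at most $c$. Between recomputations, the reward is thus at least the score minus $c$.

If $G^*$ is never discarded, at most $K$ schedules are used. Lemma A.1 then shows that the total reward is at least $G^*(L)-2Kc$. The expert's value is at most $G_\theta(L)+B\le G^*(L)+3b+B$.

It remains to bound the probability of discarding $G^*$. Call a state *bad* if the expert's continuation from it agrees with no $\pi_k$ with probability above $1/2$. The Markov property gives $P^\mu(\text{visit a bad state})\le2\eta_\theta$. By Lemma 4.2, the learner visits one with probability at most $2C\eta_\theta$.

From any other state, with probability at least $1/4$, the expert's continuation agrees with some $\pi_k$ and satisfies (4). Such a continuation has the same probability under that $\pi_k$, and it never falls more than $7b$ behind $G^*$. A trial for $G^*$ begun there consequently fails with probability at most $1-1/(4K)$. A stint can begin at $L$ different times, so $G^*$ is discarded with probability at most
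$$2C\eta_\theta+Le^{-n/(4K)}\le2C\eta_\theta+1/L.$$

The error in context $\theta$ is at most $B+3b+2Kc+2CL\eta_\theta+1$. Averaging over $\theta$, and charging $L$ to absent contexts, proves Theorem 4.1. ∎

### A.3 Hard Families of HiP-MDPs

We use one testing bound. Let $\Delta=1/(8\sqrt w)$, let $\tau$ be a uniform sign, and observe at most $w$ independent signs of mean $2\Delta\tau$. The KL divergence between the two hypotheses is at most $16\Delta^2w=1/4$. By Pinsker's inequality, every guess of $\tau$ is wrong with probability at least $1/4$.

#### A.3.1 Proof of Theorem 4.3

Let $\theta$ be a uniform sign and $w=L-1$. The state is a bit $o$, initially uniform, and the reward is $(1+o)/2$. A treatment $x\in\{\pm1\}$ produces $o'\sim\mathrm{Bern}(1/2+\Delta x\theta)$.

Each of the first $w$ treatments is wrong with probability at least $1/4$, and a wrong treatment costs $\Delta$. The error is therefore at least $\Delta w/4=\sqrt w/32$. The span is $1/2$. Under every policy each state has probability in $[3/8,5/8]$, which gives $C=3$ in both cases. ∎

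#### A.3.2 Proof of Theorem 5.1

Let $\lambda=\log(4m)$ and $w=\lceil16\sqrt{L\lambda/C}\rceil$. The hypotheses give $w\le17\sqrt{L\lambda/C}\le L/12$.

**Construction.** Divide a cycle of $2wL$ positions into arcs of $w$ positions, alternately *active* and *inactive*. A model is a vector $\sigma\in\{\pm1\}^L$, with one sign for each active arc. The context $\theta$ is a uniform sign.

The state is a position $z$ and a bit $o$, initially uniform. An action is a move $y\in\{-1,0,1\}$ together with a treatment $x\in\{\pm1\}$. The reward is $\mathbf 1[y=1](1+o)/2$, and the next position is $z+y$. The next bit has mean $1/2+\Delta x\theta\sigma_j$ if $z$ is in the $j$th active arc, and mean $1/2+\Delta$ if $z$ is in an inactive arc.

The optimal value at time $l<L$ is $(1+o)/2+(L-1-l)(3/4+\Delta/2)$, which has span $1/2$. A move $y\ne1$ loses at least $1/2$ against it. A wrong treatment in an active arc at a time $l\le L-2$ loses a further $\Delta$. The error of a policy is the expected sum of these losses.

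The behavior policy draws $x$ uniformly and, independently, takes each of $y=\pm1$ with probability $8/C$. Greedy policies always take $y=1$. So $z$ is uniform at all times under both. For every state and every action with $y=1$,
$$d^\mu(s,a)\ge\frac1{2wL}\cdot\frac14\cdot\frac8C\cdot\frac12=\frac1{C\cdot2wL}.$$
Hence Assumption 5.3 holds.

**The batch.** By the maximal Bernstein inequality, a behavior trajectory reaches distance $8\sqrt{L\lambda/C}$ from its start with probability at most $2e^{-\lambda}=1/(2m)$. Thus the event $E$ that no trajectory meets two active arcs has probability at least $1/2$.

On $E$, the outcomes of each trajectory depend on its context and on $\sigma$ only through one product $\theta\sigma_j$. These products are independent uniform signs. Given $E$, the law of the batch therefore does not depend on $\sigma$.

**Deployment.** Draw $\sigma$ uniformly, and condition on $E$, the batch and $z_0$. In the new episode, the signs $\tau_j=\theta\sigma_j$ are independent and uniform. Give arc $j$ a list of independent signs $X_{j,i}$ of mean $2\Delta\tau_j$. Let the $i$th treatment $x$ in that arc produce $2o'-1=xX_{j,i}$.

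Consider the first $w$ treatments given in arc $j$ at times at most $L-2$, padding with $+1$ if there are fewer. The $i$th of these guesses is determined by $X_{j,1},\dots,X_{j,i-1}$ and by variables independent of $\tau_j$ and its list. So it is wrong with probability at least $1/4$.

At least $L/(8w)$ active arcs lie within the $\lfloor L/2\rfloor$ positions starting at $z_0$. Let $Z\le L/2$ count the wrong guesses in these arcs. Then $\mathbb EZ\ge L/32$.

If the learner makes at least $L/8$ moves with $y\ne1$, it loses at least $L/16\ge\Delta Z$. Otherwise it visits all these positions by time $L-2$. None of the counted guesses is then padding, and it again loses at least $\Delta Z$. The expected error is at least
$$\frac12\cdot\frac{\Delta L}{32}=\frac L{512\sqrt w}.$$
Substituting the bound on $w$ completes the proof. ∎

### A.4 Model-based Analysis

#### A.4.1 Fitting

Delete from $\mathcal H$ every tuple containing a kernel whose optimal value function has span above $B$. Choose $\hat h=(\hat T_1,\dots,\hat T_K)$ by maximizing
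$$\prod_{i=1}^m\prod_{l<L}T^h_{k_i}(s^i_{l+1}\mid s^i_l,a^i_l)$$
over $h\in\mathcal H$ and $(k_i)\in[K]^m$. For a trajectory from context $\theta$, define
$$X(h)=\min_k\sum_{l<L}\mathrm{TV}\big(T_\theta(s_l,a_l),T^h_k(s_l,a_l)\big)^2.$$
Let $\mathcal E(h)$ be the expectation of $X(h)$ on a fresh behavior trajectory.

**Lemma A.2.** *With probability at least $1-\delta$,*
$$\mathcal E(\hat h)\le\bar{\mathcal E}:=4\log K+\frac{4L\log(2|\mathcal H|/\delta)}m.$$

*Proof.* Write $\lambda=\log(2|\mathcal H|/\delta)$. Any two distributions satisfy $\sum\sqrt{pq}\le\sqrt{1-\mathrm{TV}^2}\le e^{-\mathrm{TV}^2/2}$. So for fixed $h$ and $(k_i)$, the product over all observed transitions of
$$\sqrt{T^h_{k_i}/T_{\theta_i}}\;e^{\mathrm{TV}^2/2}$$
has expectation at most $1$, however the actions are chosen.

With probability at least $1-\delta/2$, all these products are at most $K^me^\lambda$. The maximizer has at least the likelihood of the true tuple with the true labels. Hence $\sum_iX_i(\hat h)\le2m\log K+2\lambda$.

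Since $X(h)\in[0,L]$, we have $\mathbb Ee^{-X(h)/L}\le e^{-\mathcal E(h)/(2L)}$. So with probability at least $1-\delta/2$, every $h$ satisfies $m\mathcal E(h)/2\le\sum_iX_i(h)+L\lambda$. Combine the two bounds, using $L\ge2$. ∎

From now on, fix a batch for which this conclusion holds.

#### A.4.2 Proof of Lemma 5.2

We first give a weighted form of Lemma 4.2.

**Lemma A.3.** *Suppose Assumption 5.2 holds. Let $\psi\ge0$ be bounded, and write $\psi_l=\psi(s_l,s_{l+1})$. Let $\tau$ be a stopping rule that may select step $l$ after seeing $s_{l+1}$, with $\psi_\tau=0$ if it selects none. Then $\mathbb E^\pi\psi_\tau\le C\,\mathbb E^\mu\max_l\psi_l$ for every $\pi$.*

*Proof.* Set $U=0$ on $S_L$ and $U(s)=\mathbb E^\mu[\max\{\psi(s,s'),U(s')\}\mid s]$ elsewhere. Backward induction gives $\mathbb EU(s_0)\le\mathbb E^\mu\max_l\psi_l$. Also, $U$ is the value function of $\mu$ for the nonnegative reward
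$$\rho(s,s')=(\psi(s,s')-U(s'))_+.$$
Follow $\pi$ through step $\tau$, and $\mu$ afterwards. Since $\rho(s,s')+U(s')\ge\psi(s,s')$, this policy collects expected total $\rho$ at least $\mathbb E^\pi\psi_\tau$. By concentrability, it collects at most $C\,\mathbb EU(s_0)$. ∎

Now let $I=[t,t']$ and $p=P^\mu(\operatorname{osc}_If>\gamma/(2Cn^2))$. For $b\ge x$, put
$$\alpha(b)=\sup_\pi P^\pi\big(\exists\,l<l'\text{ in }I:\ f(s_l)\ge b,\ f(s_{l'})\le x\big).$$
Let $H(s)$ be the largest probability, over policies started at $s$, of visiting $\{f\le x\}$ by time $t'$, counting $s$ itself. It is attained, by backward induction.

Fix $b'\ge x$, let $b=b'+\gamma/n$, and take $c\in(b',b)$. For $t\le l<t'$, define
$$\psi^c_l=H(s_{l+1})\,\mathbf 1[f(s_l)\ge c>f(s_{l+1})],$$
and set $\psi^c_l=0$ for other $l$. Wait until $f\ge b$ for the first time in $I$, and let $\tau$ be the first subsequent step that takes $f$ below $c$. The event defining $\alpha(b)$ requires that $\tau$ exists and that $\{f\le x\}$ is visited during $[\tau+1,t']$. Its probability is therefore at most $\mathbb E^\pi\psi^c_\tau$. By Lemma A.3,
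$$\alpha(b)\le C\,\mathbb E^\mu\max_l\psi_l^c .$$

Let $Y=\max_{t\le l<t'}H(s_{l+1})\mathbf 1[f(s_l)\ge b']$, which lies in $[0,1]$. Then
$$\max_l\psi^c_l\le Y\,\mathbf 1\Big[\min_{l\in I}f(s_l)<c\le\max_{l\in I}f(s_l)\Big].$$
Averaging over $c\in(b',b)$ gives
$$\alpha(b)\le C\,\mathbb E^\mu\Big[Y\min\Big\{1,\frac{n\operatorname{osc}_If}\gamma\Big\}\Big]\le\frac{\mathbb E^\mu Y}{2n}+Cp.$$

To bound $\mathbb E^\mu Y$, fix $y>0$. Follow $\mu$ through the first step witnessing $Y\ge y$, and then follow the policy attaining $H$. This shows that $y\,P^\mu(Y\ge y)\le\alpha(b')$. Integrating over $y\in[2^{-n},1]$ yields $\mathbb E^\mu Y\le2^{-n}+n\alpha(b')$. Therefore
$$\alpha(b'+\gamma/n)\le\tfrac12\alpha(b')+2^{-n-1}+Cp.$$
Apply this $n$ times, starting from $\alpha(x)\le1$, to obtain $\alpha(x+\gamma)\le2^{1-n}+2Cp$. ∎

#### A.4.3 Patches Change Rarely

Fix $\theta$. Call a policy *covered* if the concentrability assumption in force applies to it. Let
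$$e_k(s,a)=\mathrm{TV}(T_\theta(s,a),\hat T_k(s,a)).$$
For a behavior trajectory, let $\kappa$ be the least minimizer of $\sum_le_k(s_l,a_l)^2$, and let $\mathcal E_\theta$ be the expected minimum. Thus $\mathbb E_\theta\mathcal E_\theta\le\bar{\mathcal E}$. For $s\in S_l$, define
$$f_k(s)=P^\mu_\theta(\kappa=k\mid s_l=s).$$
Set $f_k=1/K$ on states of probability zero, which no covered policy visits. These functions are used only in the analysis.

Let $\gamma=1/(3K)$. Say that $k$ is *valid* at $s$ if $f_k(s)>\gamma$. Let $\phi(s,a)$ be the largest $e_k(s,a)^2$ over valid $k$. A *fall* occurs in a window $I$ if, for some $k$, some $j\in\{1,2\}$ and some $l<l'$ in $I$,
$$f_k(s_l)\ge(j+1)\gamma\quad\text{and}\quad f_k(s_{l'})\le j\gamma.$$

**Lemma A.4.** *Let $n=\lceil\log_2(KL)\rceil$. Put $N=5000K^2C^3n^4$ under Assumption 5.2, and $N=6K\sqrt{CL}$ under Assumption 5.3. With suprema taken over covered policies:*

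- *(i) $\sum_l\sup_\pi\mathbb E^\pi\phi(s_l,a_l)\le\Phi_\theta:=C(6K\mathcal E_\theta+36K^2)$.*
- *(ii) $\sum_I\sup_\pi P^\pi(\text{fall in }I)\le N$ for every family of windows that overlap at most at endpoints.*

*Proof.* Under $P^\mu$, put
$$F_{k,l}=P^\mu(\kappa=k\mid s_l,a_l,s_{l+1}),\qquad D_{k,l}=F_{k,l}-f_k(s_l),\qquad D'_{k,l}=F_{k,l}-f_k(s_{l+1}).$$
The behavior trajectory is a Markov chain. So the $D_{k,l}$ are martingale differences in forward time, and the $D'_{k,l}$ are martingale differences in reverse time.

Moreover, $\mathbb E[\mathbf 1[\kappa=k]D_{k,l}]=\mathbb ED_{k,l}^2$. Bessel's inequality gives $\sum_l\mathbb ED_{k,l}^2\le P^\mu(\kappa=k)$, and the same holds for $D'$. Hence
$$\sum_{k,l}\mathbb E^\mu D_{k,l}^2\le1,\qquad\sum_{k,l}\mathbb E^\mu (D'_{k,l})^2\le1,\qquad f_k(s_{l+1})-f_k(s_l)=D_{k,l}-D'_{k,l}.\tag{5}$$

For (i), if $k$ is valid at $s_l$, then $F_{k,l}\ge\gamma/2$ or $|D_{k,l}|\ge\gamma/2$. Therefore
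$$\phi(s_l,a_l)\le\sum_k\big(6KF_{k,l}\,e_k(s_l,a_l)^2+36K^2D_{k,l}^2\big).$$
Take expectations under $\mu$ and sum over $l$, using (5) and $\sum_{k,l}\mathbb E^\mu[F_{k,l}e_k^2]=\mathcal E_\theta$. Then apply concentrability.

For (ii) under Assumption 5.2, suppose that $\operatorname{osc}_If_k>\rho$. By (5), some forward partial sum of $D$ or some backward partial sum of $D'$ in $I$ exceeds $\rho/4$ in absolute value. Doob's inequality gives
$$P^\mu(\operatorname{osc}_If_k>\rho)\le\frac{16}{\rho^2}\sum_{l:\ l,l+1\in I}\mathbb E^\mu\big[D_{k,l}^2+(D'_{k,l})^2\big].$$
Use this in Lemma 5.2, with $\rho=1/(6KCn^2)$. Summing over $k$, $j$ and the at most $L$ windows gives at most $4608K^2C^3n^4+4\le N$.

For (ii) under Assumption 5.3, let $Z_l=\max_k|f_k(s_{l+1})-f_k(s_l)|$. By (5), $\sum_l\mathbb E^\mu Z_l^2\le4$. Concentrability and Cauchy–Schwarz give $\sum_l\sup_\pi\mathbb E^\pi Z_l\le2\sqrt{CL}$. A fall forces the $Z_l$ in its window to sum to at least $\gamma$, so Markov's inequality finishes the proof. ∎

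**Labels and epochs.** Along any trajectory, define labels $k_0,\dots,k_{L-1}$ as follows. Let $k_0$ maximize $f_k(s_0)$. Keep $k_l=k_{l-1}$ if $f_{k_{l-1}}(s_l)>2\gamma$, and otherwise *switch* to a maximizer of $f_k(s_l)$. A maximizer has $f_k\ge3\gamma$, so $f_{k_l}(s_l)>2\gamma$ at all times. Let $W$ be the number of switches.

Each switch completes a fall that began at the previous selection. These falls occupy disjoint intervals of steps. Assign each one to the smallest dyadic block of steps containing it. No block receives two, because an assigned interval either equals its block or contains the block's two middle steps. Applying Lemma A.4(ii) at each dyadic scale gives, for every covered policy,
$$\mathbb EW\le N(\log_2L+2).\tag{6}$$

Divide time into *epochs*. A new epoch begins at each switch. One also begins after any step at which the sum of $\phi(s_l,a_l)$ over the current epoch reaches $1$. Within an epoch the label $k$ is constant and $\sum e_k(s_l,a_l)^2\le2$.

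The number $M$ of epochs is at most $1+W+\sum_l\phi(s_l,a_l)$. After averaging over $\theta$, its expectation under a covered policy is at most
$$\bar M:=1+N(\log_2L+2)+C(6K\bar{\mathcal E}+36K^2).$$
We shall prove that
$$v^*-v_{\hat\pi}=O\big(B\Lambda^{3/2}\sqrt{KL\bar M}\big).\tag{7}$$
This is trivial unless $\bar M\le L$ and $K\Lambda\le L$, so assume both.

#### A.4.4 The Deployment Policy

Define $g_k$ and $\xi^k_l$ as in Appendix A.1, using $\hat T_k$ and its optimal value function. The learner knows $g_k$ in advance and observes $\xi^k_l$ after each step. Let
$$q=\Big\lceil\sqrt{K\Lambda L/\bar M}\Big\rceil\le L,\qquad J=\lfloor\log_2(L/q)\rfloor .$$

The arms are the pairs $(k,i)$ with $k\in[K]$ and $0\le i\le J$. Level $i$ has handicap $\Delta_i=B2^{-i}$, period $2^iq$ and limit $b_i=B\Lambda2^i$. Arm $(k,i)$ promises $g_k(l)-\Delta_i$ at time $l$, and the penalty for a change of arm is $B$. Each arm carries a *debt*.

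**Algorithm 1.** For $l=0,\dots,L-1$:

1. Reset to zero the debt of every arm whose period divides $l$.
2. Call $(k,i)$ *active* if its debt is below $b_i$.
3. If $l=0$ or the active set has changed, compute an optimal schedule of active arms on $[l,L)$.
4. Let $(k,i)$ be the scheduled arm, and play $a_l=\texttt{PLAN}(\hat T_k)(s_l)$.
5. Observe $s_{l+1}$, and add $-\xi^k_l-\Delta_i$ to this arm's debt.

This policy $\hat\pi$ is greedy, and hence covered. We compare both $v^*$ and $v_{\hat\pi}$ with the reward promised by the labels along its own trajectory,
$$\Gamma=\mathbb E_\theta\,\mathbb E^{\hat\pi}_\theta\sum_{l<L}g_{k_l}(l).$$

**Lemma A.5 (The labels promise enough).** $v^*\le\Gamma+O(B\sqrt{L\bar M})$.

*Proof.* Fix $\theta$, and define $g^*$ from the optimal value function of $T_\theta$. Divide time into $\lceil L/\ell\rceil$ blocks of length at most $\ell=\lceil\sqrt{L/\bar M}\rceil$.

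For a block $[t,t')$, consider the covered policy that follows $\hat\pi$ until time $t$ and $\texttt{PLAN}(T_\theta)$ afterwards. By (1), its expected reward in the block is at least $\sum_{t\le l<t'}g^*(l)-B$.

Let $k=k_t$, which has the same law under this policy as under $\hat\pi$. Let $\tau$ be the first time in the block at which $k$ is invalid, or $t'$ if there is none. Since $f_k(s_t)>2\gamma$, the event $\tau<t'$ implies a fall. By (2) and (3), the reward in the block is at most
$$\sum_{t\le l<t'}g_k(l)+B+\sum_{t\le l<\tau}\xi^k_l+\ell\,\mathbf 1[\text{fall in }[t,t']].$$
For $l<\tau$, the conditional mean of $\xi^k_l$ is at most $Be_k(s_l,a_l)\le B\sqrt{\phi(s_l,a_l)}$.

Take expectations and sum over the blocks. By Lemma A.4, the $\xi$ terms contribute at most $B\sqrt{L\Phi_\theta}$ and the falls contribute at most $\ell N$.

Along the trajectory of $\hat\pi$, replacing $g_{k_t}(l)$ by $g_{k_l}(l)$ affects at most $W$ blocks. By (3), it lowers the sum in each by at most $\ell+B$. The optimal value in context $\theta$ is at most $B+\sum_lg^*(l)$, and is therefore at most
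$$\mathbb E^{\hat\pi}\sum_lg_{k_l}(l)+B+2B\lceil L/\ell\rceil+B\sqrt{L\Phi_\theta}+\ell N+(\ell+B)\,\mathbb E^{\hat\pi}W.$$
Average over $\theta$. By (6) and the definition of $\bar M$, each of $\mathbb E_\theta\Phi_\theta$, $N$ and $\mathbb EW$ is at most $\bar M\le L$. ∎

**Lemma A.6 (The learner collects what the labels promise).** $v_{\hat\pi}\ge\Gamma-O(B\Lambda^{3/2}\sqrt{KL\bar M})$.

*Proof.* We first bound the debts. We then find a good sequence of active arms and compare the learner with it.

*Debts.* Since $|\xi^k_l|\le B$, arms of level $0$ are always active. An inactive arm stays inactive until its next reset, so every arm ends each period with debt at most $b_i+B\le2b_i$. Level $i$ has at most $2L/(2^iq)$ periods. The sum of all debt increments is thus at most
$$4K(J+1)B\Lambda L/q.$$
Call an interval between recomputations a *phase*. A phase begins at a multiple of $q$ or after a deactivation. So there are at most $2L/q+4KL/q\le6KL/q$ phases.

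*A sequence of active arms.* Let $\zeta^k_l$ be $\xi^k_l$ minus its conditional mean under $T_\theta$. Its conditional range is at most $B$. For a fixed arm $(k,i)$ and a fixed time interval, Hoeffding's lemma with parameter $4\Delta_i/B^2$ gives
$$P\Big(\sum(-\zeta^k_l-\Delta_i/2)>b_i/4\Big)\le e^{-\Lambda},$$
where the sum runs over the steps of the interval at which this arm is played. There are at most $KL$ arms and $L^2$ intervals. So with probability at least $1-1/L$, none of these events occurs. Assume this.

The conditional mean of $-\xi^k_l$ is at most $Be_k\le\Delta_i/2+B^2e_k^2/(2\Delta_i)$. On any interval inside an epoch with label $k$, arm $(k,i)$ therefore accumulates debt at most
$$b_i/4+B^2/\Delta_i\le b_i/2.$$

Suppose that $l$ is the $u$th step of its epoch. Let $i_l$ be the largest $i\ge0$ with $2^iq\le u$, or $0$ if there is none. If $i_l>0$, the last reset of level $i_l$ occurred within the epoch. Hence $\beta_l=(k_l,i_l)$ is active at every time $l$.

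Within an epoch, $\beta$ spends at most $2q$ steps at level $0$, and at most $2^iq$ steps at each level $i\ge1$. Its handicaps there total at most $(J+2)Bq$, and it changes arm at most $J+1$ times. Its score is therefore at least
$$\sum_lg_{k_l}(l)-2(J+2)BqM.$$

*Comparison.* Apply (1) to each stretch of a phase in which the learner's arm is constant. The reward in the phase is at least the learner's score, minus $B$, minus the debt increments in the phase. The active set is constant during the phase, so Lemma A.1 shows that this score is at least that of $\beta$ minus $B$. Summing over phases,
$$\sum_lr_l\ \ge\ \sum_lg_{k_l}(l)-2(J+2)BqM-\frac{12KBL}q-\frac{4K(J+1)B\Lambda L}q .$$
By (3), the excluded event costs at most $1+B$ in expectation. Take expectations, and use $\mathbb EM\le\bar M$, $J=O(\Lambda)$ and the definition of $q$. ∎

#### A.4.5 Proof of Theorem 5.3

Lemmas A.5 and A.6 give (7). Under Assumption 5.2,
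$$\bar M=O\big(K^2C^3\Lambda^5+KCL\log(2|\mathcal H|/\delta)/m\big),$$
which yields the first claim.

Under Assumption 5.3, we may assume that $K^2C\le L$, since otherwise the claimed bound exceeds $L$. Then
$$\bar M=O\big(K\Lambda\sqrt{CL}+KCL\log(2|\mathcal H|/\delta)/m\big),$$
which yields the second claim. Corollary 5.4 follows on dividing the first bound by $L$. ∎

**Remark A.7.** If the batch is labeled, fix $k_i=\theta_i$ in the fit, and replace the minimum defining $X(h)$ by its term $k=\theta$. Lemma A.2 is unchanged. Taking $\kappa=\theta$ makes each $f_k$ constant on the states that covered policies visit, so we may take $N=0$. Under Assumption 5.3, (7) then has first term $\tilde O(BK^{3/2}\sqrt{CL})$.
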